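# Best Fit bin packing against a bounded-space optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best Fit with $k\ge2$ open bins has asymptotic ratio 1.7 against an unrestricted optimal packing. We prove that if the optimal packing must also process the list with $k$ open bins, the ratio tends to $3/2$ as $k$ grows: it lies between $3/2$ and $3/2+O(k^{-1/4})$. We also determine how well this optimum can be approximated offline with $k$ open bins. For every fixed $k\ge2$, the asymptotic threshold for polynomial-time algorithms is $1+1/k$, unless P = NP. The same lower bound holds unconditionally for online algorithms, even randomized ones. For $k=2$ this raises the known lower bounds of $5/4$ (offline) and $4/3$ (online) to $3/2$.

## 1 Introduction

We are given a list $I=(a_1,\dots,a_n)$ of items with sizes in $(0,1]$, to be packed into unit bins. A bin must stay open from its first item to its last. A packing is *$k$-bounded* if at most $k$ bins are open at any time. Let $OPT_k(I)$ be the least number of bins in a $k$-bounded packing, and let $OPT(I)$ be the least number in any packing.

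The $k$-bounded version of Best Fit, $BBF_k$, has asymptotic ratio 1.7 against $OPT$ for every $k\ge2$ [3, 8]. This comparison charges the algorithm for two handicaps at once: it cannot see the future, and it has few open bins. The second explains almost everything, since on some lists every $k$-bounded packing uses about $1.691\cdot OPT$ bins [6]. To judge the decisions of the algorithm, one should compare it with $OPT_k$. Sgall [9] raised the possibility that Best Fit does significantly better than 1.7 in this comparison.

One might expect any such gain to vanish as $k$ grows. We show that it does not, and we find its limit. For an absolute constant $c$,
$$BBF_k(I)\le\left(\tfrac32+c\,k^{-1/4}\right)OPT_k(I)+ck,$$
while the ratio is at least $3/2$ for every $k\ge2$. The equal number of open bins is essential: if the optimum has $(1+\delta)k$ open bins for a fixed $\delta>0$, the ratio no longer tends to $3/2$. We do not optimize $c$, so the bound improves on 1.7 only for large $k$. The exact ratio for a given $k$, in particular for $k=2$, remains open.

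Our second result concerns all algorithms that produce $k$-bounded packings. For every fixed $k\ge2$, the asymptotic ratio $1+1/k$ against $OPT_k$ can be approached offline in polynomial time. No polynomial-time algorithm beats it unless P = NP, and no online algorithm beats it.

The analysis of Best Fit builds on the weights and amortization of [8]. Weights that depend only on item sizes cannot distinguish $OPT_k$ from $OPT$, so our weights also depend on the time of arrival.

The intuition is as follows. Best Fit closes a half-empty bin only when all its open bins are at least that empty. Before small items can cost it anything again, nearly all these $k$ bins must be filled, and the filling is free. The optimum can carry only $k$ unfinished bins into such a period and $k$ out of it. We choose the weights so that every bin filled by Best Fit pays for two of these optimal bins.

### Related results

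The ratio 1.7 of Best Fit is due to Johnson et al. [5], and Dósa and Sgall [4] proved that it is also the absolute ratio. Csirik and Johnson [3] extended the asymptotic bound to $BBF_k$. Sgall [8] gave a short proof covering a larger class of algorithms. His weight function for items of size at most $1/2$ is the largest member of our family.

Chrobak, Sgall and Woeginger [2] studied the comparison with $OPT_2$. They gave a polynomial-time offline algorithm with asymptotic ratio $3/2$, a lower bound of $5/4$ for such algorithms, and a lower bound of $4/3$ for online algorithms. Theorem 5.3 closes their offline gap and extends the answer to every $k$. Giving the two sides different amounts of space is an idea from the paging analysis of Sleator and Tarjan [10].

## 2 Regular bins and probation

An item is *large* if its size exceeds $\frac12$, and *small* otherwise. The load of a bin $B$ is $s(B)$, and its gap is $g(B)=1-s(B)$. We always assume $k\ge2$.

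**The $BBF_k$ rule:** Put the item into a fullest open bin in which it fits. If there is none, close a fullest open bin if $k$ bins are open, and put the item into a new bin. Ties are broken arbitrarily.

We start the algorithm with $k$ dummy bins of load 1, which are closed first. Then exactly $k$ bins are open between steps, and the number $A=BBF_k(I)$ of real bins equals the number of closings. *At time $t$* means just before $a_t$ is processed.

At most one open bin has load at most $\frac12$, since the first item of a second such bin would have fitted into the first. Such a bin is never closed. Hence $A\le2\,OPT(I)+1$.

Until Theorem 3.6, fix $\varepsilon=1/(6N)$ for an integer $N\ge2$, and assume $k\ge2/\varepsilon^4$. Put
$$C=2/\varepsilon^2,\qquad K=2/\varepsilon^3,$$
so that $C=\varepsilon K$ and $K\le\varepsilon k$. All constants hidden in $O(\cdot)$ are absolute. A quantity is *negligible* if it is $O(\varepsilon A+k)$.

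An item that raises the load of a bin from $a$ to $b$ *crosses* every height in $[a,b)$. The item is *visible* if it crosses a multiple of $\varepsilon$. In particular, the first item of a bin is visible, and so are the item crossing $\frac12$ and all items of size at least $\varepsilon$. A run of consecutive invisible items in a bin has total size less than $\varepsilon$.

A bin $B$ is currently *regular* if $s(B)>\frac12$ and every visible item $z$ in it satisfies $z>g(B)-\varepsilon$. Roughly, none of its visible items would fit a second time.

**Lemma 2.1.** *At any time, at most $C$ open bins are irregular.*

*Proof.* Fix a multiple $y\in[0,1)$ of $\varepsilon$. Consider the open bins $B$ in which $y$ was crossed by an item $z_B\le g(B)-\varepsilon$. Suppose that $B$ crossed $y$ before $B'$ did. When $z_{B'}$ arrived, $B$ was open and fuller than $B'$, so $z_{B'}$ did not fit into $B$. Therefore
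$$g(B')\ge z_{B'}+\varepsilon>g(B)+\varepsilon.$$
Thus there are at most $1/\varepsilon$ such bins for each of the $1/\varepsilon$ values of $y$. At most one further bin has load at most $\frac12$. □

The *probation* of a bin begins when it receives its first visible small item. The bin *passes* its probation as soon as it is regular, possibly right after that item. Until then it is *on probation*, and it is irregular. The items received during the probation, including the first and the last, are its *probation items*. A bin has at most one probation, even if it becomes irregular again later.

A probation is *long* if at least $K$ other bins are closed during it. By Lemma 2.1, each closing falls into at most $C$ probations. Hence at most $CA/K=\varepsilon A$ probations are long.

**Lemma 2.2.** *Let $B$ be a bin whose probation is not long.*

*(i) If at least $K$ open bins are fuller than $B$ when its first probation item is packed, then $B$ is not closed while on probation.*

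*(ii) If $B$ is opened by a small item, then (i) applies, and each probation item of $B$ fits into at most $K$ of the bins open at its arrival.*

*Proof.* Let $D$ be one of the fuller bins. We show by induction that, as long as $D$ is open and $B$ is on probation, $D$ stays fuller than $B$ and no probation item of $B$ fits into $D$.

If $D$ is fuller than $B$ when $B$ receives an item, that item does not fit into $D$. Suppose that $B$ is still irregular afterwards. If $s(B)\le\frac12$, then $s(D)>\frac12\ge s(B)$. Otherwise some visible item $z$ of $B$ satisfies $z\le g(B)-\varepsilon$. This item is small, so it is a probation item, and $g(D)<z<g(B)$. This completes the induction.

Consequently $B$ can be closed on probation only after all these fuller bins are closed, which proves (i). In (ii), the first item fits nowhere, and the other $k-1$ bins are initially fuller than $B$. At least $k-K$ of them stay open throughout the probation. □

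## 3 Periods, prices and credits

Let $n_y(t)$ be the number of open bins with load at most $y$ at time $t$. Call $t$ *$y$-low* if $n_y(t)>k-K$, and *$y$-high* if $n_y(t)\le K$. Put $\tau=\frac23-\varepsilon$, and let $\Theta$ be the set of multiples of $\varepsilon$ in $(\frac12,\tau]$. We define the following sets of times.

- For $\theta\in\Theta$, we have $t\in T_\theta$ if there is a $\theta$-high time $t'\ge t$ with no $\theta$-low time in $[t,t']$.
- We have $t\in T_*$ if there is a $\frac{19}{24}$-high time $t'\ge t$ with no $\tau$-low time in $[t,t']$.

Every $\theta$-high time is in $T_\theta$, and every $\frac{19}{24}$-high time is in $T_*$. Since $n_y$ is monotone in $y$, the sets are nested: $T_*\subseteq T_{\theta'}\subseteq T_\theta$ for $\theta\le\theta'$.

A *period* of one of these sets is a maximal interval of times in it. Its *threshold* is $\theta$ for $T_\theta$, and $\tau$ for $T_*$. A period is *initial* if it contains time 1. A period with threshold $\theta$ has three properties:

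- It contains no $\theta$-low time. In particular, no bin of load at most $\theta$ is closed during it.
- Its last time is $\theta$-high. For $T_*$ it is even $\frac{19}{24}$-high.
- Unless it is initial, it directly follows a $\theta$-low time, so $n_\theta\ge k-K$ at its first time.

Let $J$ be a period with threshold $\theta$, and let $m_J$ be the number of large items of size at most $\theta$ arriving in $J$. A bin is *promoted in $J$* if it contains a large item of size at most $\theta$, it passes a probation that is not long, and all its probation items arrive in $J$. Let $\pi_J$ be the number of these bins.

**Lemma 3.1.** *Each of the sets $T_\theta$ and $T_*$ has at most $1+2A/k$ periods. Summing over the periods of any one set,*
$$\sum_J\pi_J\ \ge\ \sum_J(k+m_J)-O(\varepsilon A+k).$$

*Proof.* Let $J$ be a non-initial period with threshold $\theta$ and last time $t'$. At its first time, at least $k-K-C$ open bins are regular and have load at most $\theta$. In such a bin every visible item exceeds $1-\tau-\varepsilon=\frac13$, so there is only one visible item. That item crosses both $0$ and $\frac12$. Hence it is large, and the probation of the bin has not begun.

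Call these bins *candidates*, together with the bins receiving the $m_J$ large items. The candidates are distinct, since a bin holds at most one large item. Note that a large item either opens a bin or joins a bin that has been on probation since it was opened. Discard the following candidates:

- those on probation at the first or last time of $J$, at most $2C$ bins;
- the one opened by $a_{t'}$, if any;
- the others whose probation has not begun before $t'$.

A bin of the last kind has not crossed $\theta$, so it was not closed in $J$ and is counted in $n_\theta(t')\le K$. At least $k+m_J-6K$ candidates remain.

Each remaining candidate begins its probation in $J$, either as a new bin or with load at most $\theta$. Since $J$ has no $\theta$-low time, Lemma 2.2 applies unless the probation is long. Thus the candidate either has a long probation or passes before $t'$ and is promoted in $J$.

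In particular, at least $k-6K\ge k/2$ probations begin in $J$, which bounds the number of periods. For an initial period, the same argument leaves at least $m_J-6K$ candidates. Summing over the periods, we lose at most $k+6K(1+2A/k)+\varepsilon A$, which is negligible. □

The *price* $p_t$ is the least $\theta\in\Theta$ with $t\notin T_\theta$, or $\frac23$ if there is none. Thus, for $\theta\in\Theta$, we have $t\in T_\theta$ exactly when $\theta<p_t$. Write $x^+=\max\{x,0\}$. The *bonus* of a small item $z$ at price $p$ is
$$b_p(z)=\min\left\{p-\tfrac12,\ \left(z+p-\tfrac56\right)^+\right\}.$$
It is nondecreasing in $z$ and in $p$. The weight, or credit, of the item $z=a_t$ is
$$w(a_t)=\begin{cases}1&\text{if $z$ is large,}\\ z+b_{p_t}(z)&\text{if $z$ is small and } t\notin T_*,\\ \frac65z+\frac35b_{2/3}(z)&\text{if $z$ is small and } t\in T_*.\end{cases}$$
The last line is the function of [8]. Since $b_p(z)\le b_{2/3}(z)\le z/2$, we have
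$$z+b_p(z)\ \le\ \tfrac65z+\tfrac35b_{2/3}(z)\ \le\ \tfrac32z.\tag{1}$$

Let $N_*$ be the number of periods of $T_*$, and define
$$G=2\varepsilon\sum_{\theta\in\Theta}\ \sum_{J\text{ period of }T_\theta}(k+m_J)+\frac{k}{15}N_*.$$
Up to small errors, we show that the total weight exceeds $\frac32OPT_k$ by at most $G$, and exceeds $A$ by at least $G$. We begin with the optimum, allowing it $h\ge k$ open bins.

**Lemma 3.2.** *For every $h\ge k$,*
$$w(I)\le\left(\frac{17}{10}-\frac{k}{5h}+2\varepsilon\right)OPT_h(I)+G.$$

*Proof.* For a bin $X$ of an optimal $h$-bounded packing, let $e(X)=(w(X)-\frac32)^+$. If $X$ has no large item, then $e(X)=0$ by (1).

Suppose that $X$ has a large item $L$, and let $p$ be the highest price among its items. The values $b_p$ of its small items sum to at most $p-\frac12$. This is clear if at most one of them is positive. Otherwise their sum is at most $\frac12-2(\frac56-p)\le p-\frac12$. The small items have total size at most $1-L$, so
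$$e(X)\le\begin{cases}(p-L)^+&\text{if no item of $X$ arrives in }T_*,\\ \frac65(p-L)^+&\text{otherwise, in which case }p=\frac23.\end{cases}$$
In particular $e(X)\le\frac15$.

Let $\sigma$ count the $\theta\in\Theta$ with $L\le\theta<p$. Then $(p-L)^+\le\varepsilon(\sigma+1)$. For each such $\theta$, choose a period of $T_\theta$ in which an item of $X$ arrives. We charge these periods as follows.

- If all items of $X$ arrive in one period of $T_*$, charge $2\varepsilon$ to each chosen period. In this case $X$ lies entirely within each of them.
- Otherwise charge $\varepsilon$ to each chosen period. If $X$ has an item in a period of $T_*$, also charge $\frac1{30}$ to one such period.

Since $\frac15(p-L)\le\frac1{30}$, the charges total at least $e(X)-2\varepsilon$.

Consider a period $J$ of $T_\theta$. At most $m_J$ of the bins charging it lie entirely within $J$. Every other such bin is open at the first or last item of $J$, so there are at most $2h$ of them. Thus $J$ is charged at most $2\varepsilon(h+m_J)$. Likewise, a period of $T_*$ is charged at most $2h/30$.

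Hence $E=\sum_Xe(X)$ satisfies both
$$E\le2\varepsilon\,OPT_h+\frac hkG\qquad\text{and}\qquad E\le\frac15OPT_h.$$
Add these inequalities with coefficients $k/h$ and $1-k/h$, and use $w(I)\le\frac32OPT_h+E$. □

### The amortized analysis

We first set aside part of the weight. Suppose that $t\in T_*$ and that $a_t$ goes into a bin that has already been regular at some moment, raising its load from $a$ to $b$. Then $a_t$ is small, and it pays the *tax*
$$r(a_t)=\tfrac65\cdot\text{length}\left([a,b)\cap\left[\tfrac34,\tfrac{19}{24}\right)\right).$$
Other items pay no tax. The *net weight* $v=w-r$ of every item is nonnegative.

**Lemma 3.3.** *The total tax is at least $\frac k{20}N_*-O(\varepsilon A+k)$.*

*Proof.* Fix a non-initial period $J$ of $T_*$ and a height $y\in[\frac34,\frac{19}{24})$. Let $t_0$ be the last time in $J$ at which a bin of load at most $y$ is closed, or the first time of $J$ if there is none. In both cases $n_y(t_0)\ge k-K$, so at time $t_0$ at least $k-K-C$ regular bins have load at most $y$.

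At most one of them is closed in $J$ with load at most $y$. At most $K$ are still open with such a load at the last time of $J$. Hence at least $k-4K$ of them cross $y$ during $J$. Integrating over $y$ gives a tax of at least $(k-4K)/20$ in $J$. Now use $N_*\le1+2A/k$. □

Call a bin *exceptional* if its probation is long, if it is open and on probation at the end of the list, or if its probation items lie on both sides of a boundary of a period of $T_\tau$ or $T_*$. Each boundary accounts for at most $C$ bins. By Lemma 3.1, the number of exceptional bins is negligible.

For any other bin that has a probation, one of three cases holds:

1. all probation items arrive outside $T_\tau$;
2. all arrive in $T_\tau\setminus T_*$;
3. all arrive in one period of $T_*$.

**Lemma 3.4.** *A non-exceptional bin $B$ without a large item has $v(B)\ge1-2\varepsilon$.*

*Proof.* By Lemma 2.2, $B$ passes its probation. Let $x$ be its gap at that moment. Its probation items have total size $1-x$ and pay no tax. At least two of them are visible, namely those crossing $0$ and $\frac12$. Every visible one exceeds $x-\varepsilon$. By Lemma 2.2(ii), a probation item arriving at a time that is not $y$-high exceeds $1-y$.

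Case 1: A probation item $a_t$ arrives at a time outside $T_{p_t}$, which is therefore not $p_t$-high. So $a_t>1-p_t>\frac13$, and its weight is $a_t+p_t-\frac12>\frac12$. Two such items suffice.

Case 2: No time outside $T_*$ is $\frac{19}{24}$-high, so every probation item $z$ exceeds $\frac5{24}$. It is therefore visible, and its weight is
$$\min\left\{2z-\tfrac16,\ z+\tfrac16\right\}>\tfrac14.$$
The weight is at least $\frac12$ if $z\ge\frac13$. We distinguish by the number of probation items.

- With four or more items we are done.
- With three items we are done unless all are below $\frac13$. Then their weight is $2(1-x)-\frac12$. From $1-x>3(x-\varepsilon)$ we get $x<\frac14+\varepsilon$, so the weight exceeds $1-2\varepsilon$.
- With two items $z\le z'$ we are done unless $z<\frac13$. From $z>x-\varepsilon$ we get $2z+z'>1-\varepsilon$, and hence $z'>\frac13-\varepsilon$. Their weight is at least $(2z-\frac16)+(z'+\frac16-\varepsilon)>1-2\varepsilon$.

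Case 3: Here we use the computation of [8, Lemma 3.2]. The two visible items give $x-\varepsilon<\frac13$, so the weight is at least
$$\tfrac65(1-x)+2\cdot\tfrac35\left(x-\varepsilon-\tfrac16\right)=1-\tfrac65\varepsilon.\qquad\square$$

Let $d(B)$ be the number of $\theta\in\Theta$ such that $B$ is promoted in a period of $T_\theta$. Let $d_*(B)=1$ if $B$ is promoted in a period of $T_*$, and $d_*(B)=0$ otherwise.

**Lemma 3.5.** *A non-exceptional bin $B$ with a large item has*
$$v(B)\ge1+2\varepsilon\,d(B)+\tfrac1{60}d_*(B)-O(\varepsilon).$$

*Proof.* The large item $L$ has net weight 1. If $d(B)=0$, then also $d_*(B)=0$ and we are done. Otherwise $B$ passes its probation. Let $x$ be its gap at that moment, when it already contains $L$. Let $q$ be the lowest price among its probation items. Every $\theta$ counted in $d(B)$ satisfies $L\le\theta\le q-\varepsilon$, so $\varepsilon\,d(B)\le q-L$.

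Before its probation, $B$ can contain only $L$ and one run of invisible items. Hence the small probation items have total size at least $1-x-L-\varepsilon$. Let $V$ be their net weight. The first of them, $z$, is visible, so $z>x-\varepsilon$. Together with $L+z+x\le1$, this gives $x<\frac14+\varepsilon$.

Cases 1 and 2: There is no tax, and $b_q(z)\ge x-\varepsilon+q-\frac56$. Since $q-L\le\frac16$,
$$V\ge(q-L)+\tfrac16-2\varepsilon\ge2(q-L)-2\varepsilon.$$
This suffices, as $d_*(B)=0$.

Case 3: Now $q=\frac23$, and it suffices to prove $V\ge\frac{27}{20}-2L-O(\varepsilon)$. The tax on the probation items is at most $\frac65\min\{\frac1{24},(\frac14-x)^+\}$.

If $x\le\frac16+\varepsilon$, then
$$V\ge\tfrac65\left(\tfrac56-L\right)-\tfrac1{20}-O(\varepsilon)=\tfrac{19}{20}-\tfrac65L-O(\varepsilon).$$

If $x>\frac16+\varepsilon$, then every visible probation item exceeds $\frac16$. Two small ones would raise the load above $\frac56$, so $L$ and $z$ are the only visible items when $B$ passes. Thus $z\ge1-x-L-2\varepsilon$. Averaging this with $z>x-\varepsilon$ gives $z\ge\frac{1-L}2-2\varepsilon$. Moreover, $1-x-(\frac14-x)^+\ge\frac34-\varepsilon$. Therefore
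$$V\ge\tfrac65\left(\tfrac34-L\right)+\tfrac35\left(\tfrac{1-L}2-\tfrac16\right)-O(\varepsilon)=\tfrac{11}{10}-\tfrac32L-O(\varepsilon).$$

Both bounds are at least $\frac{27}{20}-2L-O(\varepsilon)$, because $L>\frac12$. □

**Theorem 3.6.** *There is an absolute constant $c$ such that, for all $h\ge k\ge2$ and every list $I$,*
$$BBF_k(I)\le\left(\frac{17}{10}-\frac k{5h}+c\,k^{-1/4}\right)OPT_h(I)+ck.$$
*In particular, $BBF_k(I)\le(\frac32+c\,k^{-1/4})\,OPT_k(I)+ck$.*

*Proof.* For $k<2\cdot12^4$ the claim follows from $A\le2\,OPT+1$, if $c$ is large enough. Otherwise take the largest $N$ with $k\ge2(6N)^4$, so that $\varepsilon=O(k^{-1/4})$.

Sum Lemmas 3.4 and 3.5 over all real bins. Since $\varepsilon|\Theta|<\frac16$ and $v\ge0$, an exceptional bin falls short of these bounds by less than 2. Thus
$$v(I)\ge A+2\varepsilon\sum_{\theta\in\Theta}\ \sum_{J\text{ period of }T_\theta}\pi_J+\frac1{60}\sum_{J\text{ period of }T_*}\pi_J-O(\varepsilon A+k).$$
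Apply Lemma 3.1 to each set. The total error stays negligible, again because $\varepsilon|\Theta|<\frac16$. Then add the tax from Lemma 3.3. As $\frac1{60}+\frac1{20}=\frac1{15}$, we obtain
$$w(I)\ge A+G-O(\varepsilon A+k).$$
Comparing this with Lemma 3.2 cancels $G$. Finally, use $A\le2\,OPT_h+1$ in the error term. □

## 4 Lower bounds for Best Fit

Let $R(k,h)$ be the asymptotic ratio of $BBF_k$ against $OPT_h$. We now show that the constant $3/2$ is tight and that it is lost once $h$ exceeds $k$ by a constant factor. Both examples use decreasing perturbations, as in [5]. The first is of a standard kind (compare [1]), and we claim no novelty for it.

**Lemma 4.1.** *(i) For all $h,k\ge2$, we have $R(k,h)\ge\frac32$.*

*(ii) If $h\ge k$ are multiples of 3, then $R(k,h)\ge\frac32+\frac{h-k-6}{6(h+k)}$.*

*Proof.* (i) Repeat the round $\frac12-\delta,\frac12-\delta,\frac12+\delta,\frac12+\delta$, with $\delta\le\frac1{10}$ strictly decreasing from round to round. Best Fit opens three bins per round. A 2-bounded packing needs two.

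(ii) Put $\ell=2h/3$, which is even. For a round with parameter $\delta\le\frac1{100}$, let $\delta_i=\delta/10^i$, $\gamma_j=\delta_{k+1+j}$ and $\zeta=\gamma_{\ell+2}$. The round consists of five groups:

1. $L_i=\frac12+\delta_i$, for $i=1,\dots,k$;
2. $Q_i=\frac14-2\delta_{i+1}$, for $i=1,\dots,k$;
3. $k$ copies of $U=\frac14+\delta_{k+1}$;
4. the triples $P_j=\frac14+\gamma_j$, $P'_j=\frac14-2\gamma_{j+1}$, $Z=\frac14-\zeta$, for $j=1,\dots,\ell$;
5. $h-1$ copies of $\frac12+\zeta$.

The next round has parameter $\zeta$.

At the start of a round, every open bin has load at least $\frac12+\delta$. So the first group replaces all open bins. Best Fit then forms the bins $\{L_i,Q_i\}$, $\{U,U,U\}$ and $\{P_j,P'_j,Z\}$. Indeed, the load of each exceeds $\frac34$ by more than any later item of the round falls short of $\frac14$. Each item of the last group opens a bin. The round costs $k+k/3+\ell+h-1=(4k+5h)/3-1$ bins.

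Another packing first uses the $k$ bins $\{L_1,Q_k\}$ and $\{L_{i+1},Q_i,U\}$ for $i<k$. These are complete before the last copy of $U$ arrives. That copy shares a bin with $P_1$ and $P'_\ell$. The remaining small items form $h-1$ pairs of the forms $\{P'_j,P_{j+1}\}$ and $\{Z,Z\}$, and each pair receives an item of the last group. This packing is $h$-bounded and uses $k+h$ bins per round. □

Together with Theorem 3.6, part (i) determines the limit.

**Theorem 4.2.** *For $k\ge2$ we have $\frac32\le R(k,k)\le\frac32+O(k^{-1/4})$. Hence $R(k,k)\to\frac32$ as $k\to\infty$.*

## 5 The approximation threshold

In this section $k\ge2$ is fixed, sizes are rationals given in binary, and algorithms must output $k$-bounded packings. For the upper bound we use the standard rounding of a vertex of an assignment linear program, as in [7].

**Lemma 5.1.** *For every fixed $\eta>0$, a $k$-bounded packing with at most $(1+\frac1k+\eta)\,OPT_k(I)+2$ bins can be found in polynomial time.*

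*Proof.* Fix a large integer $H$. Cut the list into consecutive blocks of total size in $[H,H+1)$, except that the last may be smaller. There are at most $OPT_k/H$ cuts, and each splits at most $k$ optimal bins. So the $k$-bounded optima of the blocks sum to at most $(1+k/H)\,OPT_k$. It suffices to pack a block with optimum $m$ into at most $(1+\frac1k)m+2$ bins.

Recall that Next Fit keeps one bin open and packs total size at most $S$ into at most $2S$ bins, for a positive integer $S$. Hence $m\le2H+2$. Call an item *tiny* if its size is at most $1/(2H+2)$. A block has only a constant number of other items.

Enumerate the values of $m$ in increasing order. For each, enumerate an interval of the list for every bin, with no item lying in more than $k$ intervals, and an assignment of the non-tiny items to bins whose intervals contain them. There are polynomially many choices. For each choice, solve the linear program that assigns the tiny items fractionally to bins whose intervals contain them, subject to the capacities. Stop at the first feasible choice. Its value of $m$ is at most the optimum of the block.

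At a vertex of this program, the number of positive variables is at most the number of tiny items plus $m$. So at most $m$ items are split. Remove them; their total size is at most 1.

Color the intervals with $k$ colors so that intervals of the same color are disjoint. Some color has $m'\le m/k$ bins. Repack their items, together with the removed items, by Next Fit in list order. This takes at most $2(m'+1)$ bins, one open at a time. The other colors need at most $k-1$ open bins. The total is at most $m+m'+2$. □

For the lower bounds, a *batch* is a sequence of integers in $[1,D]$ with sum $kD$. An *even split* divides it into $k$ parts of sum $D$. Given $R$ batches with the same $D$, put $u_j=(8D)^{-j}$ and form a list of $R$ rounds. Round $j$ consists of:

1. $k$ *medium* items of size $\frac12-(D+\frac14)u_j$;
2. the $j$-th batch, scaled by $u_j$;
3. $k$ large items of size $\frac12+\frac14u_j$.

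If every batch has an even split, then $OPT_k=kR$.

**Lemma 5.2.** *If a $k$-bounded packing of this list fails to split $f$ of the batches evenly among $k$ bins, then it uses at least $kR+f$ bins.*

*Proof.* Exactly $kR$ bins contain a large item. Charge every other bin that contains a medium item to the round of its last medium item. It suffices to show that the batch of an uncharged round $j$ is split evenly.

All medium items exceed $\frac13$, and $(D+\frac14)u_{i+1}<\frac14u_i$ for every $i$. So a medium item does not fit with a large item of an earlier round.

Consider the bin of a medium item of round $j$. Since this round is uncharged, the bin also contains a large item of round $j$ or later, or a medium item of a later round. In either case that second item arrives after batch $j$ and has size more than $\frac12-\frac14u_j$.

No bin holds three items above $\frac13$, so the $k$ medium items of round $j$ lie in distinct bins. All these bins are open throughout batch $j$, so they receive the whole batch. Each has room less than $(D+\frac12)u_j$ for it. By integrality, each receives exactly $Du_j$. □

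**Theorem 5.3.** *Fix $k\ge2$. Consider algorithms that output $k$-bounded packings, and their asymptotic ratios against $OPT_k$.*

*(i) For every $\eta>0$, the ratio $1+\frac1k+\eta$ is achievable offline in polynomial time.*

*(ii) Unless P = NP, no polynomial-time algorithm has ratio below $1+\frac1k$.*

*(iii) No online algorithm, deterministic or randomized, has ratio below $1+\frac1k$, regardless of its running time.*

*Proof.* Part (i) is Lemma 5.1.

For (ii), deciding whether a batch has an even split is NP-hard: take a Partition instance with sum $2D$ and add $k-2$ copies of $D$. Use this batch in all $R$ rounds. If it has an even split, then $OPT_k=kR$. Otherwise $OPT_k\ge(k+1)R$ by Lemma 5.2. An algorithm with asymptotic ratio below $1+\frac1k$ distinguishes these cases for a sufficiently large constant $R$.

For (iii), fix an integer $m\ge2$ and let $D=2^{m+1}$. In each round, independently choose $s$ uniformly from $\{0,\dots,2^m-1\}$. The batch consists of $k-2$ copies of $D$, then $1,2,4,\dots,2^{m-1}$, and finally $D-s$ and $D-(2^m-1-s)$. It always has an even split, so $OPT_k=kR$.

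The last two numbers exceed $D/2$. Hence every even split divides the powers $1,\dots,2^{m-1}$ into two sets with sums $s$ and $2^m-1-s$. An online algorithm places these powers before it learns anything about $s$, and its placement suits at most two values of $s$. By Lemma 5.2, its expected number of bins is at least $(k+1-2^{1-m})R$. Letting $R$ and then $m$ grow proves the claim. □
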